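# Sharp Resample Sizes for Root-n Consistent Bootstrap Density Estimation with Invertible Moving Average Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang & Politis (2011) estimate the marginal density of an invertible finite-order moving average root-n consistently, in the supremum norm, by applying a kernel estimator to a residual bootstrap series of length $N\gg n^{5/2}$. We determine how long the series has to be. Suppose the innovations have finite variance and a Lipschitz density of bounded variation, and the kernel is a standard nonnegative one, such as the Gaussian or Epanechnikov kernel. Under independent resampling, some nonrandom vanishing bandwidth gives the root-n rate if and only if $N\gtrsim n^{5/4}\log n$. We then construct a balanced resampling scheme, in which a prescribed number of consecutive innovations remain exactly independent, and for which $N\asymp n^{3/4}$ suffices. When the error is averaged over resamples, this order is optimal among all schemes that preserve the marginal bootstrap law. We also find the sizes for higher-order kernels and sufficiently smooth marginals. Finally, a modified estimator keeps the root-n rate when the innovation density $f$ has jumps, provided $f(x)$ and $xf(x)$ have bounded variation.

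Keywords: Residual bootstrap; resample size; balanced resampling; discrepancy; kernel density estimation; moving-average process.

## 1 Introduction

The density of observations $X_1,\dots,X_n$ is most often estimated by the method of Rosenblatt (1956) and Parzen (1962),

$$\frac1n\sum_{t=1}^n K_d(x-X_t),\qquad K_d(x):=d^{-1}K(x/d), \tag{1}$$

with a kernel $K$ and a bandwidth $d$. With a nonnegative kernel, its error for a twice differentiable density is typically of order $n^{-2/5}$.

The marginal density of a moving average is a convolution, and this permits the rate $n^{-1/2}$. Frees (1994) found the effect for functions of independent observations, and Saavedra & Cao (1999) for MA(1) processes. Schick & Wefelmeyer (2004) proved functional limit theorems and efficiency for finite-order moving averages. Schick & Wefelmeyer (2007) obtained the uniform root-n rate for invertible linear processes whose innovations have, among other things, four moments and a Lipschitz density. Weighted $L_1$ norms are treated in Schick & Wefelmeyer (2008), and location-scale autoregressions in Truquet (2019).

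Chang & Politis (2011) (CP below) replaced the convolution by a simulation. They fit the model, generate one residual bootstrap series of length $N$, and apply (1) to that series. Their main theorem gives the uniform root-n rate when $N/n^{5/2}\to\infty$. We know of no later reduction of this size, and of no lower bound.

This article finds the required size for invertible MA(p) processes. Take innovations with finite variance and a Lipschitz density of bounded variation, and a standard nonnegative kernel. For the resampling used by CP, the exact order is $n^{5/4}\log n$, so the series must indeed be longer than the sample. The reason, however, is the independence of the draws. We construct a balanced series that follows the same recursion, has exactly the same law on every window of a prescribed length, and attains the root-n rate with only $n^{3/4}$ terms. No scheme with the correct marginal law can use a smaller order, if its error is averaged over resamples. With rounded coefficient estimates and unsmoothed residuals, we also cover densities with jumps, such as the uniform and exponential. These are excluded by CP and by Schick & Wefelmeyer (2007).

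Several ingredients are borrowed. The factor $\log n$ is the usual price of the supremum norm (Bickel & Rosenblatt (1973), Giné & Guillou (2002)). Balanced resampling goes back to Davison et al. (1986). Our rounding step is the argument of Beck & Fiala (1981), made mean-preserving as in Deville & Tillé (2004); see also Bárány & Grinberg (1981) and Bansal (2019). Work on coresets shows that about $1/(\eta d)$ freely chosen points reproduce a univariate kernel estimate to accuracy $\eta$ (Phillips (2013); see Turner et al. (2021) for statistical upper and lower bounds). Our points cannot be chosen freely, since each resampled innovation enters $p+1$ consecutive terms of one series.

Section 2 treats independent resampling, first for MA(1) and then for MA(p). Section 3 treats balanced resampling and gives two applications, and section 4 concludes. The conditions are collected in Appendix A and the proofs in Appendix B.

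## 2 MA(p) Density Estimation

Throughout, $\|\cdot\|$ is the supremum norm, and $P^*$, $E^*$ are conditional on the data. The symbol $O_P$ refers to the joint law of data and resample. We write $x_n\gtrsim y_n$ for $y_n=O(x_n)$. In asymptotic statements the model is fixed, and $N=N(n)\to\infty$ and $d=d(n)\to0$ are nonrandom.

### 2.1 MA(1)

Let

$$X_t=\varepsilon_t+a\varepsilon_{t-1},\qquad 0<|a|<1,\quad \varepsilon_t \text{ iid with density } f, \tag{2}$$

and let $h$ be the density of $X_t$. From a root-n consistent estimate $\hat a$ and a cutoff $p_n$, form the residuals

$$\hat\varepsilon_t=\sum_{s=0}^{\min(t-1,p_n)}(-\hat a)^sX_{t-s},\qquad 1\le t\le n.$$

Let $\hat F$ be the distribution with density

$$\hat f(x)=\frac1n\sum_{t=1}^n w_t\,k_b(x-\hat\varepsilon_t),\qquad b\asymp n^{-1/4}, \tag{3}$$

where $k$ is a kernel. The weights $w_t$ may all equal one, or may be those of Müller et al. (2005), which CP use.

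Draw the $\varepsilon_t^*$ independently from $\hat F$, put $X_t^*=\varepsilon_t^*+\hat a\varepsilon_{t-1}^*$, and estimate $h$ by

$$\hat h^*(x):=\frac1N\sum_{t=1}^N K_d(x-X_t^*). \tag{4}$$

We call $\hat h^*$ *root-n consistent* if $\|\hat h^*-h\|=O_P(n^{-1/2})$.

**Theorem 2.1.** *For the process (2), assume (M), (S) and (K) of Appendix A, and let $K$ be a symmetric probability density with finite variance. Under independent resampling, $\hat h^*$ is root-n consistent if and only if*

$$d=O(n^{-1/4})\quad\text{and}\quad Nd\gtrsim n\log(1/d).$$

*Such a bandwidth exists if and only if $N\gtrsim n^{5/4}\log n$. The bandwidth $d=DN^{-1/5}$ of CP, with $D>0$ constant, works if and only if $N\gtrsim(n\log n)^{5/4}$.*

### 2.2 Extending to MA(p)

Now let

$$X_t=\sum_{j=0}^p a_j\varepsilon_{t-j},\qquad p\ge1,\quad a_0=1,\quad a_p\ne0, \tag{5}$$

where $p$ is known and $a(z)=\sum_j a_jz^j$ has no zero in the closed unit disk. Let $q\ge2$ be the number of nonzero coefficients, counting $a_0$. Define $\varrho_s(\theta)$ by $1/\theta(z)=\sum_{s\ge0}\varrho_s(\theta)z^s$, and set

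$$\varepsilon_t(\theta)=\sum_{s=0}^{\min(t-1,p_n)}\varrho_s(\theta)X_{t-s},\qquad \hat\varepsilon_t=\varepsilon_t(\hat a),\qquad X_t^*=\sum_{j=0}^p\hat a_j\varepsilon^*_{t-j}.$$

The estimator is still (4). We allow two choices of $\hat F$. In the smoothed setting (S), it is given by (3) and $f$ is Lipschitz. In the unsmoothed setting (U), it is the empirical distribution of the residuals and $f$ may have jumps; there $\hat a$ is rounded to a grid and $d\gtrsim n^{-1/2}$.

Write $\beta(d):=\|K_d*h-h\|$ for the smoothing bias. Condition (B$_r$) says that $h^{(r-1)}$ is Lipschitz and $\beta(d)\asymp d^r$.

**Theorem 2.2.** *For the process (5), assume (M), (K), and either (S) or (U). Under independent resampling, $\hat h^*$ is root-n consistent if and only if*

$$\beta(d)=O(n^{-1/2})\quad\text{and}\quad Nd\gtrsim n\log(1/d). \tag{6}$$

*Under (B$_r$), such a bandwidth exists if and only if $N\gtrsim n^{1+1/(2r)}\log n$. Moreover, Theorem 2.1 holds for the process (5) without change.*

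## 3 Balanced Resampling

We keep $\hat F$, the recursion and the estimator (4), and change only the joint law of $\varepsilon^*_{1-p},\dots,\varepsilon^*_N$. Choose a window length $\ell\ge p+1$, and define the hat functions

$$\psi_{m,i}(y):=2^{-m/2}\bigl(1-|2^my-i|\bigr)_+,\qquad m\ge0,\ i\in\mathbb Z.$$

They satisfy $\sum_{m,i}\psi_{m,i}(y)=\sum_m2^{-m/2}<4$ for every $y$.

The innovations are chosen in stages $g=1,\dots,\ell$. Stage $g$ fills the positions $s\equiv g\pmod\ell$, $1-p\le s\le N$. Let $S_t^g$ be the sum of those terms $\hat a_j\varepsilon^*_{t-j}$ of $X_t^*$ that are known after stage $g$, with $S_t^0=0$. Stage $g$ has three steps.

1. For each of its positions $s$, draw a new independent uniform $U_s\in(0,1)$. Form the candidates $c_{s,e}=\hat F^{-1}((e-U_s)/N)$, $e=1,\dots,N$.
2. Attach to each candidate the vector $v_s(e)$ with coordinates
$$\psi_{m,i}\bigl((S^{g-1}_{s+j}+\hat a_jc_{s,e})/d\bigr)\,\mathbf 1\{1\le s+j\le N\},$$
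indexed by $(j,m,i)$ with $0\le j\le p$.
3. Use the random rounding of Lemma 6.5 to select indices $e_s$, and put $\varepsilon_s^*=c_{s,e_s}$. Each $e_s$ is uniform on $\{1,\dots,N\}$, but every coordinate of $\sum_sv_s(e_s)$ lies within $8(p+1)$ of its mean.

**Theorem 3.1.** *Let $K$ satisfy (K) and (K′). For any $\hat F$, $\hat a$, $N$, $d$ and $\ell\ge p+1$, the balanced scheme has the following properties.*

*(a) Given the data, any $\ell$ consecutive $\varepsilon_s^*$ are iid with law $\hat F$.*

*(b) For every realization, with $C_K$ depending only on $K$,*

$$\|\hat h^*-E^*\hat h^*\|\le\frac{C_K\,\ell\,(p+1)^2}{Nd}.$$

*(c) Assume also (M), and either (S) or (U). If $\beta(d)=O(n^{-1/2})$ and $Nd\gtrsim\ell n^{1/2}$, then $E^*\|\hat h^*-h\|=O_P(n^{-1/2})$, and so $\hat h^*$ is root-n consistent. Under (B$_r$), with $\ell$ fixed, one can take $d=n^{-1/(2r)}$ and $N\asymp n^{1/2+1/(2r)}$.*

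Call a resampling scheme *unbiased* if, given the data, each $X_t^*$ has the same law as under independent resampling. The joint law is otherwise arbitrary. By (a), the balanced scheme is unbiased. The next theorem shows that its length has the smallest possible order.

**Theorem 3.2.** *Assume (M), (K) and (T).*

*(a) If $h^{(r-1)}$ is Lipschitz, there are $c,C>0$ such that, for all $N$, $d$ and all real numbers $X_1^*,\dots,X_N^*$,*

$$\|\hat h^*-h\|\ge \frac{c}{Nd}-Cd^r.$$

*(b) Assume (B$_r$), and either (S) or (U). If an unbiased scheme satisfies $E^*\|\hat h^*-h\|=O_P(n^{-1/2})$, then $d=O(n^{-1/(2r)})$ and $Nd\gtrsim n^{1/2}$. Hence $N\gtrsim n^{1/2+1/(2r)}$.*

*(c) Let $f$ be uniform, $K$ Gaussian and $r=q-1$. Then root-n consistency of (4) requires $N\gtrsim n^{1/2+1/(2r)}$, however the points $X_t^*$ are chosen.*

### 3.1 Application: Lipschitz Innovation Densities

Assume (M) and (S), and take a Gaussian or Epanechnikov kernel. Lemma 6.4 gives (B$_2$) for every $p$. The required size is therefore $n^{5/4}\log n$ with independent draws and $n^{3/4}$ with balanced draws. If the conventional size $N=n$ is preferred, Theorem 3.1 allows exact independence on windows of length $\ell\asymp n^{1/4}$.

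A kernel of order $r\le q$ that satisfies (K), (K′) and (T) gives the sizes in the second row of Table 1.

### 3.2 Application: Innovation Densities with Jumps

Assume (M) and (U), again with a Gaussian or Epanechnikov kernel. Then $h$ is Lipschitz, so $\beta(d)=O(d)$. With $d=n^{-1/2}$, the root-n rate is attained by $N\asymp n^{3/2}\log n$ independent draws or $N=n$ balanced draws. Both orders are sharp for an MA(1) process with uniform innovations, where (B$_1$) holds. If $q\ge3$, then (B$_2$) holds, and the sizes are the same as for Lipschitz $f$.

| Case | CP (sufficient) | Independent | Balanced |
|---|---|---|---|
| Lipschitz $f$, kernel of order 2 | $\gg n^{5/2}$ | $n^{5/4}\log n$ | $n^{3/4}$ |
| Lipschitz $f$, kernel of order $r$, $2<r\le q$ | not covered | $n^{1+1/(2r)}\log n$ | $n^{1/2+1/(2r)}$ |
| $f$ with jumps, $q\ge3$, kernel of order 2 | not covered | $n^{5/4}\log n$ | $n^{3/4}$ |
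| Uniform $f$, $q=2$, kernel of order 2 | not covered | $n^{3/2}\log n$ | $n$ |

Table 1: Resample sizes for the root-n rate, under the conditions of sections 3.1 and 3.2. The last two columns are sharp in the sense of Theorems 2.2 and 3.2(b).

## 4 Conclusions

For invertible moving averages with finite innovation variance, a Lipschitz innovation density of bounded variation and a standard nonnegative kernel, the condition $N\gg n^{5/2}$ can be replaced by $N\gtrsim n^{5/4}\log n$. Independent resampling allows nothing smaller. Balanced resampling needs only $N\asymp n^{3/4}$, so the root-n rate does not require a resample larger than the sample.

The gain from balancing is in the length of the series, and hence in the number of kernel terms in the estimate. Building the series involves about $N^2$ candidates and repeated linear algebra, and we claim no saving in computing time. The rate statements are asymptotic and concern a fixed model. Finite-sample behavior and the nonlinear autoregressions also considered by CP are not studied here.

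## 5 Appendix A: Technical conditions

### 5.1 Model and resampling distribution

Conditions on the process and the residuals:

(M) The process has the form (5) and is invertible. The innovations are iid with mean zero, variance $\sigma^2<\infty$, and a density $f$ of bounded variation. The estimate satisfies $\hat a_0=1$ and $\hat a-a=O_P(n^{-1/2})$. The cutoff satisfies $\rho^{-p_n}=O(n^{-1/2})$ for some $\rho>1$ such that $a(z)\ne0$ on $|z|\le\rho$.

Least squares provides such an $\hat a$ (Brockwell & Davis (1991), section 10.8). Any cutoff with $p_n/\log n\to\infty$ is allowed, including $p_n=n$.

The two settings for $\hat F$:

(S) The density $f$ is Lipschitz, and $\hat F$ has density (3). The kernel $k$ is a probability density with mean zero, finite variance and two integrable derivatives. The weights satisfy $w_t\ge0$, $\sum_tw_t=n$ and $\sum_t|w_t-1|=O_P(n^{1/2})$.

(U) The function $xf(x)$ has bounded variation, and $\hat F$ is the empirical distribution of the residuals. The estimates $\hat a_1,\dots,\hat a_p$ are rounded to multiples of $n^{-1/2}$. Also $d\gtrsim n^{-1/2}$, and $K$ satisfies (K′) below.

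The weights of CP vanish for $t\le p_n$, where $p_n=o(n^{1/2})$, and are otherwise proportional to $1/(1+\lambda\hat\varepsilon_t)$, with $\lambda$ chosen to center the residuals. They satisfy (S). Indeed, by (11) below, the residuals have mean $O_P(n^{-1/2})$, mean square tending to $\sigma^2$, and maximum modulus $o_P(n^{1/2})$. The standard argument of Owen (1990) then gives $\lambda=O_P(n^{-1/2})$. The rounding in (U) is Le Cam's discretization device, used for ARMA models by Kreiss (1987).

### 5.2 Final kernel

(K) $K$ is continuous, integrable and of bounded variation, and $\int K=1$.

(K′) $K$ is absolutely continuous, and $K'$ has a version of bounded variation.

(T) There are $u_0$ and $\tau>0$ such that $K(u_0)\ne0$, $K$ does not change sign on $[u_0,\infty)$, and $|K(u+\tau)|\le|K(u)|/2$ for all $u\ge u_0$.

All three hold for continuous, compactly supported, piecewise polynomial kernels, and for kernels that are a polynomial times the Gaussian density. A kernel has *order* $r$ if $\int|u|^r|K(u)|\,\mathrm du<\infty$ and its moments of orders $1,\dots,r-1$ vanish while that of order $r$ does not.

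Condition on the bias, for an integer $r\ge1$:

(B$_r$) $h^{(r-1)}$ is Lipschitz, and $\beta(d)\asymp d^r$ as $d\to0$.

## 6 Appendix B: Proofs

A measure and its distribution function share a symbol. Thus $\|G-F\|$ is the Kolmogorov distance and $\|G-F\|_2$ is the $L^2$ distance between distribution functions. We write $\|\mu\|_{TV}$ for the total variation norm of a measure, $V(g)$ for the variation of a function, and $\mathcal F\mu(u)=\int e^{iuy}\mu(\mathrm dy)$. The image of $\mu$ under $y\mapsto cy$ is $\mu_{[c]}$.

Let $F$ be the innovation law, $\phi=\mathcal FF$, and $F_n$ the empirical law of $\varepsilon_1,\dots,\varepsilon_n$. For $\theta_0=1$, put

$$H(G,\theta):=G*G_{[\theta_1]}*\dots*G_{[\theta_p]},\qquad \hat H:=H(\hat F,\hat a).$$

Every unbiased scheme has $E^*\hat h^*=K_d*\hat H$. Let $h_\theta$ be the density of $H(F,\theta)$, and $f_{[c]}$ that of $F_{[c]}$ for $c\neq0$. Constants $c,C$ may change from line to line.

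The density $h$ is a convolution of $q$ rescaled copies of $f$. Each is bounded, and its derivative is a finite measure. Differentiating $r$ of the factors once each shows that

$$h^{(r-1)}\text{ is Lipschitz if } r\le q-1,\text{ or if } r\le q\text{ and } f\text{ is Lipschitz.} \tag{7}$$

### 6.1 Accuracy of the fitted model

The first lemma bounds a residual empirical process without assuming that $f$ is continuous. For expansions under smooth $f$, see Bai (1994).

**Lemma 6.1.** *Let the innovations have mean zero and finite variance, and let $f(x)$ and $xf(x)$ have bounded variation. Let $G$ be the empirical law of*

$$e_t=\varepsilon_t+\sum_{j=1-p}^nR_{tj}\varepsilon_j,\qquad 1\le t\le n,$$

*where $R$ is nonrandom and $\sum_{t,j}R_{tj}^2\le A$. Then, with $C$ depending only on $f$ and $A$,*

$$\sup_uE|\mathcal F(G-F)(u)|^2\le C/n,\qquad E\|G-F\|\le Cn^{-1/2}.$$

*Proof.* We have $\int|f(x-y)-f(x)|\,\mathrm dx\le V(f)|y|$. Applying the same inequality to $xf(x)$ in the variable $\log|x|$ gives $\int|\lambda f(\lambda x)-f(x)|\,\mathrm dx\le V(xf)|\log\lambda|$ for $\lambda>0$. Total variation distances are at most 2, so for all real $\alpha$ and $y$,

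$$\|\operatorname{law}((1+\alpha)\varepsilon_0+y)-F\|_{TV}\le C(|\alpha|+|y|). \tag{8}$$

Write $e_t=m_t\varepsilon_t+\xi_t$, where $m_t=1+R_{tt}$ and $\xi_t$ does not involve $\varepsilon_t$. Let $\bar G$ be the average over $t$ of the conditional laws of $e_t$ given $\xi_t$. By (8),

$$E\|\bar G-F\|_{TV}^2\le \frac Cn\sum_t(R_{tt}^2+E\xi_t^2)\le \frac Cn. \tag{9}$$

Fix $u$. Then $\mathcal F(G-\bar G)(u)=n^{-1}\sum_tZ_t$, where

$$Z_t=W_te^{iu\xi_t},\qquad W_t=e^{ium_t\varepsilon_t}-\phi(m_tu),\qquad E|Z_t|^2\le1.$$

For $s\ne t$, the product $Z_t\bar Z_s$ factors over the independent innovations. The factors other than those in $\varepsilon_t$ and $\varepsilon_s$ have modulus one. Hence $|EZ_t\bar Z_s|\le|\gamma_{ts}||\gamma_{st}|$, where

$$\gamma_{ts}:=E[W_te^{-iuR_{st}\varepsilon_t}]=\phi((m_t-R_{st})u)-\phi(m_tu)\phi(-R_{st}u).$$

We claim that

$$|\gamma_{ts}|\le\sigma|u||R_{st}|,\qquad\text{and}\qquad|\gamma_{ts}|\le C|R_{st}|\ \text{ if }|R_{tt}|\le\tfrac12. \tag{10}$$

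The first bound follows from $EW_t=0$ and the Cauchy–Schwarz inequality. For the second, put $\alpha=-R_{st}/m_t$. Then $\gamma_{ts}$ is the difference of the characteristic functions of $(1+\alpha)\varepsilon_0$ and $\varepsilon_0+\alpha\varepsilon_1$ at $m_tu$. By (8), both laws are within $C|\alpha|$ of $F$ in total variation.

At most $4A$ indices have $|R_{tt}|>1/2$. So the second bound in (10) gives $E|\sum_tZ_t|^2\le n+8An+CA$. Together with (9), this proves the first assertion.

Next let $\tilde Z_t=Z_t-(e^{iu\varepsilon_t}-\phi(u))$. This is $e^{iue_t}-e^{iu\varepsilon_t}$ minus its conditional mean given the innovations other than $\varepsilon_t$. Thus $E|\tilde Z_t|^2\le\sigma^2u^2\sum_jR_{tj}^2$. Since $Z_t$ has conditional mean zero given those innovations, it is uncorrelated with $e^{iu\varepsilon_s}$ for $s\ne t$. So $\tilde Z_t$ and $\tilde Z_s$ have the same covariance as $Z_t$ and $Z_s$. The first bound in (10) now gives

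$$E\Bigl|\sum_t\tilde Z_t\Bigr|^2\le2\sigma^2Au^2.$$

The average $n^{-1}\sum_t\tilde Z_t$ is the Fourier transform of $(G-F)-(\bar G-F)-(F_n-F)$.

Let $Q_T$ be the law with characteristic function $(1-|u|/T)_+$. The smoothing inequality (Feller (1971), XVI.3, Lemma 1) states that $\|G-F\|\le2\|(G-F)*Q_T\|+24\|f\|/(\pi T)$. By Fourier inversion,

$$\|G-F\|\le2\|F_n-F\|+2\|\bar G-F\|+\frac1{\pi n}\int_{-T}^T\Bigl|\sum_t\tilde Z_t\Bigr|\frac{\mathrm du}{|u|}+\frac{24\|f\|}{\pi T}.$$

With $T=n^{1/2}$, each term has expectation at most $Cn^{-1/2}$. □

**Lemma 6.2.** *Assume (M), (K), and either (S) or (U). Let $L$ be $K$, $K^2$ or a fixed triangular hat function. Then*

$$\|\hat F-F\|=o_P(1),\qquad\|L_d*\hat H-L_d*h\|=O_P(n^{-1/2}).$$

*Proof.* Fix $A$ and let $\Theta_n=\{\theta:\theta_0=1,\ |\theta-a|\le An^{-1/2}\}$. Since $A$ is arbitrary, it suffices to work on the event $\hat a\in\Theta_n$.

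For large $n$, Cauchy's estimates give $|\varrho_s(a)|\le C\rho^{-s}$ and $|\varrho_s(\theta)-\varrho_s(a)|\le Cn^{-1/2}\rho^{-s}$ on $\Theta_n$. Therefore

$$\sup_{\Theta_n}|\varepsilon_t(\theta)-\varepsilon_t|\le C\sum_{s\ge0}\rho^{-s}\bigl(n^{-1/2}+\mathbf 1\{s>\min(t-1,p_n)\}\bigr)|X_{t-s}|.$$

The right side has $L^2$ norm at most $C(n^{-1/2}+\rho^{-t})$, so

$$E\sup_{\Theta_n}\sum_{t=1}^n(\varepsilon_t(\theta)-\varepsilon_t)^2\le C. \tag{11}$$

For a probability measure $G$ and $\Delta=G-F$, telescoping gives

$$H(G,\theta)-H(F,\theta)=\Delta*\Delta_{[\theta_p]}*M+\Delta*F_{[\theta_p]}*M+\sum_{j=1}^pF*\Delta_{[\theta_j]}*M_j,$$

where $M$ and the $M_j$ are probability measures. If $L$ is continuous and both $L$ and $\mathcal FL$ are integrable, it follows that for $\delta>0$,

$$\begin{aligned}\|L_\delta*(H(G,\theta)-H(F,\theta))\|\le{}&\int|\mathcal FL(\delta u)|\,|\mathcal F\Delta(u)|\,|\mathcal F\Delta(\theta_pu)|\,\mathrm du\\&+\|L\|_1\Bigl(\|f_{[\theta_p]}*\Delta\|+\sum_{j=1}^p\|f*\Delta_{[\theta_j]}\|\Bigr).\end{aligned} \tag{12}$$

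We also have

$$\sup_{\Theta_n}\|h_\theta-h\|\le Cn^{-1/2}. \tag{13}$$

Under (S), this follows from $h_\theta(x)=Ef(x-\sum_{j\ge1}\theta_j\varepsilon_j)$. Under (U), first replace $\theta_p$ by $a_p$, using (8) and the boundedness of $f$. Then replace the other coefficients, using that $f*f_{[a_p]}$ is Lipschitz.

*Setting (U).* By (K′), $|\mathcal FK(u)|\le C/(1+u^2)$, so all three choices of $L$ have integrable Fourier transforms. Fix $\theta\in\Theta_n$, and let $G$ be the empirical law of the $\varepsilon_t(\theta)$. These have the form required in Lemma 6.1, with $\sigma^2\sum R_{tj}^2\le C$ by (11).

With $\delta=d$, the integral in (12) therefore has expectation at most $C/(nd)=O(n^{-1/2})$. The other terms are at most $CV(f)\|\Delta\|$, which also has expectation $O(n^{-1/2})$. The number of grid points in $\Theta_n$ is bounded in $n$. Summing over them and using (13) proves both assertions.

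*Setting (S).* Let $\tilde F$ and $F^w$ be the unweighted and weighted empirical laws of the residuals. Put $\eta(y)=|\tilde F^{-1}(y)-F_n^{-1}(y)|$ for $0<y<1$. Matching in increasing order minimizes the sum of squared distances, so (11) gives $\int_0^1\eta^2=O_P(1/n)$.

Write $(\tilde F(x)-F_n(x))^2$ as the integral of $2|y-F_n(x)|$ over $y$ between $F_n(x)$ and $\tilde F(x)$. For almost every $y$, the relevant $x$ lie between $F_n^{-1}(y)$ and $\tilde F^{-1}(y)$. For these $x$, $|y-F_n(x)|$ is at most the $F_n$-mass of that closed interval, whose length is $\eta(y)$. Hence

$$\|\tilde F-F_n\|_2^2\le2\int_0^1\eta(y)\bigl(\|f\|\eta(y)+2\|F_n-F\|\bigr)\,\mathrm dy=O_P(1/n).$$

Also $E\|F_n-F\|_2^2=n^{-1}\int F(1-F)=O(1/n)$. Thus $\Delta=F^w-F$ is the sum of $\Delta'=\tilde F-F$ and $\Delta''=F^w-\tilde F$, with

$$\|\Delta'\|_2=O_P(n^{-1/2}),\qquad\|\Delta''\|_{TV}=O_P(n^{-1/2}).$$

Since $F$ is Lipschitz, $\tilde F$ is monotone and $b\to0$, this implies $\|\hat F-F\|=o_P(1)$.

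Apply (12) with $G=F^w$, $\theta=\hat a$, kernel $k$ and $\delta=b$. Since $f'$ is bounded and integrable, the second line is at most $C(\|f'\|_2\|\Delta'\|_2+\|f\|\|\Delta''\|_{TV})=O_P(n^{-1/2})$. For the integral, use $|\mathcal Fk(u)|\le C/(1+u^2)$ and Plancherel's identity $\int|\mathcal F\Delta'(u)|^2u^{-2}\,\mathrm du=2\pi\|\Delta'\|_2^2$. These bound it by

$$C\bigl(b^{-2}\|\Delta'\|_2^2+b^{-1}\|\Delta''\|_{TV}^2\bigr)=O_P(n^{-1/2}).$$

Now $\hat H=H(F^w,\hat a)*Q$, where $Q$ is the law of $b\sum_j\hat a_j\zeta_j$ and the $\zeta_j$ are iid with density $k$. The law $Q$ has $k_b$ as a convolution factor. So by the preceding bounds and (13), the density of $\hat H$ is uniformly within $O_P(n^{-1/2})$ of $h*Q$.

Finally, $Q$ has mean zero and $h'$ is Lipschitz by (7), so $\|h*Q-h\|=O_P(b^2)=O_P(n^{-1/2})$. The density of $\hat H$ is thus uniformly within $O_P(n^{-1/2})$ of $h$. The second assertion follows for every integrable $L$. □

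### 6.2 Determination of necessary bootstrap length

**Lemma 6.3.** *Under the conditions of Theorem 2.2, put $s_n=\{\log(1/d)/(Nd)\}^{1/2}$.*

*(a) If $s_n=O(1)$, then $\|\hat h^*-E^*\hat h^*\|=O_P(s_n)$.*

*(b) There is $c>0$ such that $P(\|\hat h^*-h\|\ge c\min(1,s_n))\ge c$ for all large $n$.*

*Proof of (a).* We use the following inequality (Giné & Guillou (2002), Theorem 2.1). Let $\mathcal G$ be a countable class of functions bounded by $U$. Suppose that, for every probability measure $Q$ and $0<\eta<1$, it is covered by $(A/\eta)^v$ balls of radius $\eta U$ in $L^2(Q)$, where $A\ge3\sqrt e$ and $v\ge1$. If the $Y_i$ are iid and $\sup_{\mathcal G}Eg(Y_1)^2\le s^2\le U^2$, then

$$E\sup_{g\in\mathcal G}\Bigl|\sum_{i=1}^M(g(Y_i)-Eg(Y_i))\Bigr|\le C\Bigl(vU\log\frac{AU}s+s\sqrt{vM\log\frac{AU}s}\Bigr).$$

Because $K$ has bounded variation, the functions $K((x-\cdot)/d)$ satisfy the covering condition with constants depending only on $K$ (Nolan & Pollard (1987), Lemma 22). By continuity, rational $x$ suffice. Lemma 6.2 with $L=K^2$ shows that $\sup_xE^*K^2((x-X_1^*)/d)\le Cd$ with probability tending to one.

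Split the series by $t$ modulo $p+1$ into conditionally iid subsamples, and apply the inequality to each. This gives $E^*\|\hat h^*-E^*\hat h^*\|\le C(s_n^2+s_n)$ with probability tending to one.

*Proof of (b).* Let $t_i=1+(i-1)(p+1)$ for those $i\ge1$ with $t_i\le N$. Block $i$ consists of the times $t_i,\dots,\min(t_i+p,N)$. Replace each $\varepsilon^*_{t_i}$ by an independent copy, and keep the other innovations. This produces a series $X_t^\circ$ and an estimator $\hat h^\circ$ with the same law as $\hat h^*$. By the triangle inequality, it suffices to prove the claim for $\|\hat h^*-\hat h^\circ\|$.

We have $Nd(\hat h^*-\hat h^\circ)=\sum_iD_i$, where

$$D_i(x)=\sum_{t\in\text{block }i}\Bigl[K\Bigl(\frac{x-X_t^*}d\Bigr)-K\Bigl(\frac{x-X_t^\circ}d\Bigr)\Bigr].$$

Exchanging $\varepsilon^*_{t_i}$ with its copy changes the sign of $D_i$ and leaves the other blocks unchanged. So $\sum_iD_i$ has the law of $T=\sum_i\omega_iD_i$, where the $\omega_i$ are independent fair signs.

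*Step 1: disjoint sets of blocks.* Choose $\kappa>0$ and a bounded open interval $J$ on which $|K|\ge2\kappa$. Choose $B$ so that $|K|\le\kappa/(2p+1)$ outside $[-B,B]$. Choose $m\asymp1/d$ points $x_j$ such that the sets $x_j-dJ$ are disjoint and lie in a fixed interval on which $h$ is bounded away from zero.

Let $I_j$ be the set of blocks $i$ such that $X^*_{t_i}\in x_j-dJ$, while all other values $X_t^*,X_t^\circ$ of that block are farther than $Bd$ from $x_j$. There are at most $2p+1$ such other values. The sets $I_j$ are disjoint, and $|D_i(x_j)|\ge\kappa$ for $i\in I_j$.

Lemma 6.2, with a hat function $L\le\mathbf 1_J$, gives $P^*(X^*_{t_i}\in x_j-dJ)\ge cd$ for all $i,j$, with probability tending to one. Each other value in the block has a leading innovation, with coefficient one, that is independent of $X^*_{t_i}$ and of its own remaining terms jointly. Given $X^*_{t_i}$, it therefore falls within $Bd$ of $x_j$ with probability at most $2Bd\|f\|+2\|\hat F-F\|=o_P(1)$. So, with probability tending to one, the data satisfy

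$$P^*(i\in I_j)\ge c_1d\qquad\text{for all }i,j.$$

Fix such data. Then $E^*|I_j|\ge c_2Nd$, where $c_2=c_1/(p+1)$.

*Step 2: the case $Nd\le48/c_2$.* Block 1 belongs to some $I_j$ with probability at least $mc_1d\ge c$. In that event, at least one of the two values of $\omega_1$ gives $|T(x_j)|\ge\kappa$. Hence $\|T\|/(Nd)\ge\kappa c_2/48$ with probability bounded away from zero.

*Step 3: the case $Nd>48/c_2$.* Put $M=c_2Nd/2$. The indicators $\mathbf 1\{i\in I_j\}$ are 1-dependent in $i$, so $\operatorname{Var}^*|I_j|\le3E^*|I_j|$. Chebyshev's inequality gives $P^*(|I_j|<M)\le1/4$. By Markov's inequality, with probability at least $1/2$, at least $m/2$ of the sets have $|I_j|\ge M$. Condition on two series with this property, so that only the signs are random.

The sums $T_j=\sum_{i\in I_j}\omega_iD_i(x_j)$ are independent. Let $g=\lfloor\min(M,\frac13\log m)\rfloor$, which is at least one for large $n$. If $|I_j|\ge M$, split $I_j$ into $g$ groups, each of size at least $M/(2g)$. The sum $Y$ over one group is symmetric, with $EY^2\ge\kappa^2M/(2g)$ and $EY^4\le3(EY^2)^2$. The Paley–Zygmund inequality gives

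$$P\bigl(Y\ge\tfrac12(EY^2)^{1/2}\bigr)\ge\tfrac3{32}>e^{-3}.$$

Thus $P(T_j\ge\kappa\sqrt{Mg/8})\ge e^{-3g}\ge1/m$, and so

$$P\Bigl(\max_j|T_j|\ge\kappa\sqrt{Mg/8}\Bigr)\ge1-e^{-1/2}.$$

Let $j^*$ be the first index maximizing $|T_j|$. Reversing all signs in $I_{j^*}$ preserves every $|T_j|$, so it is a measure-preserving involution. It reverses $T_{j^*}$ and fixes $T(x_{j^*})-T_{j^*}$. Hence $|T(x_{j^*})|\ge|T_{j^*}|$ for at least one member of each pair of sign vectors.

It follows that $\|T\|\ge\kappa\sqrt{Mg/8}$ with probability at least $(1-e^{-1/2})/2$. Since $\sqrt{Mg}/(Nd)\asymp\min(1,s_n)$, the proof is complete. □

### 6.3 Proof of Theorems 2.1 and 2.2

**Lemma 6.4.** *Under (M) and (K), condition (B$_r$) holds in each of the following cases.*

*(i) $K$ has order $r$, and either $r\le q-1$, or $r\le q$ and $f$ is Lipschitz.*

*(ii) $r=1$, $q=2$, $f$ is uniform, and $K$ is a symmetric probability density with finite variance.*

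*Proof.* The Lipschitz property is (7), and Taylor's formula gives $\beta(d)=O(d^r)$.

In case (i), choose a smooth compactly supported $g$ with $\int hg^{(r)}\ne0$. This is possible because $h$ is not a polynomial. Expanding $g$ gives

$$\int(K_d*h-h)g=\frac{d^r}{r!}\int u^rK(u)\,\mathrm du\int hg^{(r)}+o(d^r).$$

The left side is at most $\beta(d)\|g\|_1$ in modulus, so $\beta(d)\gtrsim d^r$.

In case (ii), let $x_0$ be the right endpoint of the support of $h$. There are $c_0,y_0>0$ with $h(x_0-y)=c_0y$ for $0\le y\le y_0$. So $\beta(d)\ge K_d*h(x_0)\ge c_0d\int_0^{y_0/d}uK(u)\,\mathrm du\gtrsim d$. □

*Proof of the theorems.* By Lemma 6.2, uniformly on the line,

$$\hat h^*-h=(\hat h^*-E^*\hat h^*)+(K_d*h-h)+O_P(n^{-1/2}). \tag{14}$$

If (6) holds, Lemma 6.3(a) gives root-n consistency. Conversely, root-n consistency and Lemma 6.3(b) force $s_n=O(n^{-1/2})$, which is the second condition in (6). Lemma 6.3(a) and (14) then give the first.

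Under (B$_r$), the first condition reads $d=O(n^{-1/(2r)})$. The second then implies $N\gtrsim n^{1+1/(2r)}\log n$. For any such $N$, the choice $d=n^{-1/(2r)}$ satisfies both.

Under the conditions of Theorem 2.1, and for any $p$, Lemma 6.4(i) gives (B$_2$). This proves the first two statements of that theorem. For $d=DN^{-1/5}$, its two conditions reduce to $N^{4/5}/\log N\gtrsim n$, which is equivalent to $N\gtrsim(n\log n)^{5/4}$. □

### 6.4 Proof of Theorem 3.1

The next lemma is the randomized Beck–Fiala argument credited in the introduction. We prove the form that we need.

**Lemma 6.5.** *Let $s$ range over a finite set and $e$ over $\{1,\dots,N\}$. Let $v_s(e)$ be vectors with countably many coordinates $v_s(e)_\gamma$, such that $\sum_\gamma|v_s(e)_\gamma|\le B$. Then there are random indices $e_s$, each uniformly distributed, such that for every realization and every $\gamma$,*

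$$\Bigl|\sum_s\Bigl(v_s(e_s)_\gamma-\frac1N\sum_{e=1}^Nv_s(e)_\gamma\Bigr)\Bigr|\le2B.$$

*Proof.* We update an array $y_{se}\ge0$ with $\sum_ey_{se}=1$, starting from $y_{se}=1/N$. Let $\mathcal A$ be the current set of pairs with $0<y_{se}<1$. Call $\gamma$ *heavy* if $\sum_{(s,e)\in\mathcal A}|v_s(e)_\gamma|>2B$.

Suppose $\mathcal A$ is nonempty. Fewer than $|\mathcal A|/2$ coordinates are heavy. At most $|\mathcal A|/2$ values of $s$ occur in $\mathcal A$, because each that occurs does so at least twice. Hence there is a nonzero array $z$, supported on $\mathcal A$, with

$$\sum_ez_{se}=0\ \text{ for all }s,\qquad\sum_{s,e}z_{se}v_s(e)_\gamma=0\ \text{ for all heavy }\gamma.$$

Choose it by a fixed rule, such as Gaussian elimination. The set of $\lambda$ with $y+\lambda z\ge0$ is a compact interval with zero in its interior. Move to one of its two endpoints, with probabilities that make the mean displacement zero.

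Each move removes a pair from $\mathcal A$, and entries outside $\mathcal A$ never change. So after a bounded number of moves, every $s$ has a single index $e_s$ with $y_{se_s}=1$. The array is a martingale, so $P(e_s=e)=1/N$.

The sum $\sum_{s,e}y_{se}v_s(e)_\gamma$ is constant while $\gamma$ is heavy. From the first time that $\gamma$ is not heavy, only entries then in $\mathcal A$ can change, each by a net amount of at most one. The total change in the sum is therefore at most $2B$. □

*Proof of Theorem 3.1.* The vectors of section 3 satisfy Lemma 6.5 with $B=4(p+1)$.

(a) Let position $s$ belong to stage $g$. Given the earlier stages and the uniforms of stage $g$, the index $e_s$ is uniform. So, given the earlier stages, $(e_s-U_s)/N$ is uniform on $(0,1)$, and $\varepsilon_s^*$ has law $\hat F$. Any $\ell$ consecutive positions belong to different stages. Conditioning in the order of the stages shows that their innovations are iid.

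(b) We first expand the kernel in hat functions. Fix $x$ and put $\chi(y)=K(x-y)$. The piecewise linear interpolants of $\chi$ on the grids $2^{-m}\mathbb Z$ converge uniformly to $\chi$. Their successive differences give $\chi=\sum_{m,i}\alpha_{m,i}\psi_{m,i}$, where $\alpha_{0,i}=\chi(i)$. For $m\ge1$, the coefficient vanishes when $i$ is even, and when $i$ is odd it is

$$\alpha_{m,i}=2^{m/2}\Bigl[\chi\Bigl(\frac i{2^m}\Bigr)-\frac12\chi\Bigl(\frac{i-1}{2^m}\Bigr)-\frac12\chi\Bigl(\frac{i+1}{2^m}\Bigr)\Bigr].$$

We have $\sum_i|\alpha_{0,i}|\le\|K\|_1+V(K)$. Writing each second difference as an integral of increments of $\chi'$ gives $\sum_i|\alpha_{m,i}|\le2^{-m/2-1}V(K')$ for $m\ge1$. Hence, uniformly in $x$,

$$\sum_{m,i}|\alpha_{m,i}|\le A_K:=\|K\|_1+V(K)+2V(K'). \tag{15}$$

For a signed measure $\nu$, let $|\nu|_K=\sup_x|\int K((x-y)/d)\,\nu(\mathrm dy)|$. Convolution with a probability measure does not increase this seminorm.

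Let $G_t^g$ be the convolution of the $\hat F_{[\hat a_j]}$ over those $j$ for which position $t-j$ is still unfilled after stage $g$. It depends on $t$ only modulo $\ell$. Write $\delta(y)$ for the point mass at $y$, and put

$$\mu_g=\sum_{t=1}^N\delta(S_t^g)*G_t^g.$$

Then $\mu_0=N\hat H$ and $\mu_\ell=\sum_t\delta(X_t^*)$. By (a), $Nd\|\hat h^*-E^*\hat h^*\|=|\mu_\ell-\mu_0|_K$.

Since $\ell\ge p+1$, each $X_t^*$ involves at most one position of stage $g$. Grouping the terms by the lag $j$ of that position gives

$$\mu_g-\mu_{g-1}=\sum_{j=0}^p\nu_{g,j}*G^g_{g+j},\qquad\nu_{g,j}=\sum_s\delta(S^{g-1}_{s+j})*\bigl(\delta(\varepsilon_s^*)-\hat F\bigr)_{[\hat a_j]}.$$

Here $s$ runs over the positions of stage $g$ with $1\le s+j\le N$.

Let $\pi_s$ be the uniform law on the $N$ candidates at position $s$. Its distribution function is $\lfloor N\hat F+U_s\rfloor/N$, so $\|\pi_s-\hat F\|\le1/N$. There are at most $N$ terms in $\nu_{g,j}$. Replacing $\hat F$ by $\pi_s$ in each of them therefore changes $|\nu_{g,j}|_K$ by at most $V(K)$.

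After this replacement, the integral of $\psi_{m,i}(\cdot/d)$ is exactly the $(j,m,i)$ coordinate controlled by Lemma 6.5. Its modulus is at most $8(p+1)$. By (15),

$$|\nu_{g,j}|_K\le V(K)+8(p+1)A_K\le9(p+1)A_K.$$

Summing over $j$ and $g$ proves (b), with $C_K=9A_K$.

(c) By (a) and (b), every realization satisfies

$$\|\hat h^*-h\|\le\frac{C_K\ell(p+1)^2}{Nd}+\|K_d*\hat H-K_d*h\|+\beta(d).$$

The right side depends only on the data. It is $O_P(n^{-1/2})$ by Lemma 6.2 and the hypotheses. □

### 6.5 Proof of Theorem 3.2

*Proof.* (a) Let $x_0=\max_tX_t^*+du_0$. By (T), no two terms of $\hat h^*(x_0)$ have opposite signs, so $|\hat h^*(x_0)|\ge|K(u_0)|/(Nd)$. With $\eta=(r+1)\tau d$, condition (T) also gives

$$|\hat h^*(x_0+j\eta)|\le2^{-r-1}|\hat h^*(x_0)|,\qquad j\ge1.$$

The $r$-th forward difference of $\hat h^*$ at $x_0$, with step $\eta$, thus has modulus at least $|\hat h^*(x_0)|/2$. The same difference of $h$ is at most $C\eta^r$ in modulus. Therefore

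$$\frac{|K(u_0)|}{2Nd}\le2^r\|\hat h^*-h\|+Cd^r.$$

(b) Jensen's inequality and Lemma 6.2 give $\beta(d)\le E^*\|\hat h^*-h\|+O_P(n^{-1/2})$. Since $\beta(d)$ is nonrandom, (B$_r$) yields $d^r=O(n^{-1/2})$. Part (a) then gives $1/(Nd)=O(n^{-1/2})$.

(c) Let $x_0$ now be the right endpoint of the support of $h$. A sum of $q=r+1$ independent uniform variables has density $h(x_0-y)=c_0y^r$ for small $y\ge0$, with $c_0>0$. The Gaussian kernel satisfies $K(u)^2=eK(u-1)K(u+1)$. By the Cauchy–Schwarz inequality, for any points $X_t^*$,

$$\hat h^*(x_0-d)^2\le e\,\hat h^*(x_0)\,\hat h^*(x_0-2d).$$

Write $\|\hat h^*-h\|=\lambda c_0d^r$. For small $d$, either $\lambda\ge1$ or $(1-\lambda)^2\le e\lambda(2^r+\lambda)$. In both cases $\lambda$ is bounded below by a positive constant, so $\|\hat h^*-h\|\ge cd^r$.

Part (a) applies by (7), and the two bounds together give

$$\|\hat h^*-h\|\ge c\Bigl(d^r+\frac1{Nd}\Bigr)\ge cN^{-r/(r+1)}.$$

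Root-n consistency therefore requires $N\gtrsim n^{(r+1)/(2r)}$. □
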